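# Drawback of Fixing an Equivariant Architecture and its Compensation via Width and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

An invariant two-layer ReLU network with $m$ neurons can be rewritten with equivariant layers and $2m$ neurons. The rewriting chooses the group action on the hidden layer after seeing the function, whereas in practice this action is fixed before training. We ask how large one fixed layer-wise equivariant architecture must be to contain all invariant networks with $m$ neurons. Let $k=\lfloor\log_2m\rfloor+1$. For every fixed $m\ge16$, the worst case over finite groups acting on $\mathbb R^n$ is $\Theta(n^k)$ neurons with one hidden layer, and $\Theta(n^{\lceil k/2\rceil})$ neurons with unrestricted depth. For all $m$ and $n$, one hidden layer of $16m^3n^{1+\log_2m}$ neurons suffices, whatever the order of the group. Thus the factor two becomes a quasi-polynomial overhead, and depth halves its exponent.

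## 1 Introduction

Equivariant networks are usually built by choosing a group action on each hidden layer and training weights that respect these actions (Cohen & Welling, 2016). Chen et al. (2026) compare such *layer-wise equivariant networks* (LENs) with *general equivariant networks* (GENs), for which only the output function is constrained. For invariant two-layer ReLU networks, they show that doubling the number of neurons turns any GEN into a LEN. They also show, in an example, that the doubled architecture has fewer parameters than the unconstrained one.

However, the hidden action in their theorem depends on the target. This paper studies what happens when the quantifiers are exchanged. Write $\mathcal H(\mathcal A)$ for the functions that a LEN architecture $\mathcal A$ can compute, and $\mathrm{GEN}_m$ for the invariant functions computed with $m$ neurons. We compare

$$
\forall F\in\mathrm{GEN}_m\ \ \exists\mathcal A:\ F\in\mathcal H(\mathcal A)
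\qquad\text{with}\qquad
\exists\mathcal A\ \ \forall F\in\mathrm{GEN}_m:\ F\in\mathcal H(\mathcal A).
$$

A learner who knows the symmetry but not the target needs the second guarantee. The standard way to obtain it is to use $m$ copies of the regular representation. This takes $|G|m$ neurons, a number that is not bounded in terms of $m$ and the input dimension $n$.

Let $U_2(n,m)$ be the number of hidden neurons needed for the second guarantee by a two-layer architecture, in the worst case over finite groups acting linearly on $\mathbb R^n$. Let $U_\infty(n,m)$ be the same quantity when any depth is allowed.

**Theorem 1.1.** *Let $m\ge16$, $k=\lfloor\log_2m\rfloor+1$ and $h=\lceil k/2\rceil$. For every $n$,*

$$
\binom nk\le U_2(n,m)\le16m^3n^{1+\log_2m},
\qquad
\frac19\Big(\frac n{64h}\Big)^h\le U_\infty(n,m)\le U_2(n,m).
$$

*Moreover, for fixed $m$ and $n\to\infty$,*

$$
U_2(n,m)=\Theta_m(n^k)\qquad\text{and}\qquad U_\infty(n,m)=\Theta_m(n^h).
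$$

For example, when $m=n$, each target has a LEN with $2n$ neurons, but $U_2(n,n)=n^{(1+o(1))\log_2n}$.

**Channel orbits and stabilizers.** A fixed architecture must accommodate every stabilizer that a channel vector can have. We prove that an $n$-dimensional representation of any finite group has at most $2M^2n^{\log_2M}$ vector stabilizers of index at most $M$. This removes $|G|$ from the upper bound.

**Drawback of fixing the architecture.** Coordinate sign changes give the two-layer lower bound. They also force a two-layer architecture of moderate size to have a high-dimensional hypothesis space. For arbitrary depth, we build a representation from a random linear code. A small architecture then does no better than a constant predictor on most targets in a family of GENs.

**Compensation via width and depth.** We match both exponents for every finite group. The deep construction reduces the problem to actions on sets of at most three points. It then uses a Helly-type bound to describe orbits through small sets of components, and processes each such set in two halves.

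## 2 Related Works

**From global to layer-wise equivariance.** The closest works are Chen et al. (2026) and Agrawal & Ostrowski (2022). The latter classify invariant shallow ReLU architectures, describe the inclusions among them, and enumerate them for small groups. Lemma 4.1 below is a form of the decomposition used in both papers. Shahverdi et al. (2026) prove that identifiable equivariant networks of any depth are layer-wise equivariant. In each of these conversions, the hidden action depends on the network. To our knowledge, the smallest architecture containing all invariant networks of a given width has not been studied.

**Expressive power of fixed architectures.** Regular hidden representations give universal approximation (Ravanbakhsh, 2020). Universality can require high tensor order (Maron et al., 2019), and separation power depends on the hidden stabilizers (Pacini et al., 2024). Siegel et al. (2026) obtain approximation rates for specific equivariant architectures, and Bhattacharyya (2026) bounds the parameter overhead of permutation symmetry. Our lower bounds differ from obstructions to universality because every one of our targets has a small two-layer LEN.

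**Proof techniques.** Several of our tools adapt known ideas.

- Theorem 4.3 combines counting subgroups by random generators (Mann, 1996) with the principle that logarithmically many random elements control a representation (Alon & Roichman, 1994; Tahmasebi & Weber, 2025). Its halving step is an elementary relative of the fixed-space bound of Guralnick & Maróti (2011).
- The deep lower bound exhibits an unintended symmetry, in the tradition of Cai et al. (1992). Its locally consistent signs resemble those of Grigoriev (2001).
- The deep upper bound uses the Helly property of cosets (Domokos, 2007), invariants obtained by sorting (Dym & Gortler, 2022), and the extension formula of McShane (1934).

## 3 Problem Settings

Let $G$ be a finite group and $\rho$ a representation of $G$ on $\mathbb R^n$. After a change of coordinates, we may assume that $\rho$ is orthogonal. Let $\sigma(t)=\max(t,0)$. Networks have scalar outputs and, following Chen et al. (2026), no biases.

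**General equivariant networks (GENs).** The class $\mathrm{GEN}_m$ consists of the $G$-invariant functions of the form

$$
F(x)=\sum_{i=1}^m\beta_i\sigma(\langle\alpha_i,x\rangle).
$$

The $\alpha_i$ are the *channel vectors*. A *boundary hyperplane* of $F$ is a hyperplane across which $\nabla F$ jumps. Every two-layer network computing $F$ has a nonzero channel vector normal to each boundary hyperplane.

**Layer-wise equivariant networks (LENs).** An *architecture* is a list $\mathcal A=(X_1,\dots,X_L)$ of finite $G$-sets. Their points are the neurons, and the *size* of $\mathcal A$ is $\sum_\ell|X_\ell|$. The *hypothesis space* $\mathcal H(\mathcal A)$ consists of the functions

$$
W^{(L+1)}\circ\sigma\circ W^{(L)}\circ\dots\circ\sigma\circ W^{(1)},
$$

where the $W^{(\ell)}$ are equivariant linear maps between consecutive spaces in the list $\mathbb R^n,\mathbb R^{X_1},\dots,\mathbb R^{X_L},\mathbb R$. The architecture is *two-layer* if $L=1$.

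Chen et al. (2026) also allow hidden representations $\psi$ by generalized permutation matrices with positive nonzero entries. These give nothing more. The vector $\sum_g\psi_g\mathbf 1$ is positive and fixed, and rescaling the neurons to make it $\mathbf 1$ turns $\psi$ into a permutation representation.

**Complete architectures.** We call $\mathcal A$ *$m$-complete* if $\mathrm{GEN}_m\subseteq\mathcal H(\mathcal A)$. Then $U_\infty(n,m)$ is the supremum over $(G,\rho)$ of the least size of an $m$-complete architecture. The quantity $U_2(n,m)$ is defined likewise with $L=1$.

Throughout, $k$ and $h$ are as in Theorem 1.1, so that

$$
2^{k-1}\le m<2^k,\qquad4^{h-1}\le m<4^h.
$$

## 4 Channel Orbits and Stabilizers

### 4.1 GENs Are Sums over Small Orbits

Let $\Gamma=\{\pm\rho_g:g\in G\}$. For a nonzero vector $\alpha$, put

$$
F_\alpha(x)=\sum_{\omega\in\Gamma\alpha}\sigma(\langle\omega,x\rangle).
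$$

**Lemma 4.1** (Agrawal & Ostrowski, 2022; Chen et al., 2026). *Every $F\in\mathrm{GEN}_m$ can be written as*

$$
F(x)=\langle\alpha_0,x\rangle+\sum_{j\ge1}c_jF_{\alpha_j}(x),
$$

*where $\alpha_0$ is fixed by $G$ and $\sum_{j\ge1}|\Gamma\alpha_j|\le2m$.*

*Proof.* Since $\sigma(t)=(t+|t|)/2$, the odd part of $F$ is an invariant linear function. The even part is $\Gamma$-invariant. It equals $\sum_\omega c_\omega\sigma(\langle\omega,x\rangle)$, where $\omega$ ranges over unit vectors, $c_\omega=c_{-\omega}$, and at most $2m$ coefficients are nonzero. The normal derivative jumps by $2c_\omega$ at a generic point of $\omega^\perp$. Hence the function determines its coefficients, and they are constant on $\Gamma$-orbits. ∎

Different targets use different types of orbit. This already rules out a constant overhead for convolutional networks.

**Example 4.2.** Let $\mathbb Z_n$ act on $\mathbb R^n$ by circular shifts, where $n$ is a power of two and $m,n\ge2$. The least size of an $m$-complete two-layer architecture is $\Theta(m\log\min(m,n))$.

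For the upper bound, take $\lfloor2m/d\rfloor$ orbits of each possible size $d\le2m$, and two more fixed neurons. These suffice by Lemma 4.1.

For the lower bound, let $d$ be a power of two with $2\le d\le\min(m,n)$. Sum the ReLUs of all shifts of $\lfloor m/d\rfloor$ generic positive vectors of period $d$. This GEN has $\lfloor m/d\rfloor$ orbits of $d$ boundary hyperplanes each. A complete architecture therefore has at least $\lfloor m/d\rfloor$ neuron orbits of size at least $d$. Its size is at least $\sum_d\frac d2\lfloor m/d\rfloor\ge\frac m4\lfloor\log_2\min(m,n)\rfloor$.

### 4.2 Small Orbits Have Few Stabilizers

A finite subgroup of $O(n)$ can have $2^n-1$ subgroups of index two. Far fewer subgroups of small index occur as stabilizers of vectors.

**Theorem 4.3.** *A finite group $\Gamma\le O(n)$ has at most $2M^2n^{\log_2M}$ subgroups of index at most $M$ that are stabilizers of vectors in $\mathbb R^n$.*

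*Proof.* A vector stabilizer $H$ is the pointwise stabilizer of its fixed space $\mathrm{Fix}(H)$. Thus distinct vector stabilizers have distinct fixed spaces.

Let $t=\lceil\log_2n\rceil+1$, and draw $g_1,\dots,g_t$ independently and uniformly from $H$. Put $W_0=\mathrm{Fix}(H)^\perp$ and $W_i=W_{i-1}\cap\mathrm{Fix}(g_i)$. The common fixed space of $g_1,\dots,g_t$ is $\mathrm{Fix}(H)\oplus W_t$.

Condition on $W_{i-1}$, and let $\Pi$ be the orthogonal projection onto it. Using an orthonormal basis of $W_{i-1}$ that extends one of $W_i$, we obtain

$$
\operatorname{tr}(\Pi g_i)\ge\dim W_i-(\dim W_{i-1}-\dim W_i).
$$

The mean of $g_i$ is the projection onto $\mathrm{Fix}(H)$, so the left side has mean zero. It follows that $\mathbb E\dim W_t\le n2^{-t}\le\frac12$, and so $W_t=0$ with probability at least $\frac12$.

If $H$ has index at most $M$, then at least $\frac12(|\Gamma|/M)^t$ tuples in $\Gamma^t$ have common fixed space exactly $\mathrm{Fix}(H)$. These sets of tuples are disjoint for different $H$. There are therefore at most $2M^t\le2M^2n^{\log_2M}$ such subgroups. ∎

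## 5 Drawback of Fixing the Architecture

### 5.1 Two-layer Architectures

**Theorem 5.1.** *Let $m\ge4$ and $n\ge k$, and let $G=\{\pm1\}^n$ act by coordinate sign changes. Every $m$-complete two-layer architecture has size $w\ge\binom nk$. Moreover, its hypothesis space contains a linear space of dimension at least $(n/\log_2w)^k$.*

*Proof.* For each $k$-subset $S\subseteq[n]$, choose three distinct indices $a,b,c\in S$. The vectors $\epsilon\in\{\pm1\}^S$ with $\epsilon_a\epsilon_b\epsilon_c=1$ sum to zero and include exactly one vector from each opposite pair. Hence

$$
\sum_{\epsilon_a\epsilon_b\epsilon_c=1}\sigma(\langle\epsilon,x_S\rangle)
=\frac14\sum_{\epsilon\in\{\pm1\}^S}|\langle\epsilon,x_S\rangle|.
$$

The left side has $2^{k-1}\le m$ neurons, and the right side is invariant. Any two-layer network computing this GEN has a channel vector with support exactly $S$.

Since $G$ is abelian, all neurons in an orbit $O$ have the same stabilizer $K_O$. Their channel vectors are fixed by $K_O$, so they are supported in

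$$
B_O=\{i:g_i=1\text{ for all }g\in K_O\}.
$$

Thus every $k$-subset lies in some $B_O$. Also $|O|\ge2^{|B_O|}\ge\binom{|B_O|}k$. Summing over the orbits gives $w\ge\binom nk$.

Since $|B_O|\le\log_2w$, each $B_O$ contains at most a fraction $(\log_2w/n)^k$ of the $k$-subsets. So at least $(n/\log_2w)^k$ orbits have $|B_O|\ge k$. For each of them, choose a generic vector $\alpha_O$ supported in $B_O$. The functions $F_{\alpha_O}$ have disjoint nonempty sets of boundary hyperplanes, so they are linearly independent. Their span lies in the hypothesis space. ∎

This limits the reduction in hypothesis complexity observed by Chen et al. (2026). Take $m=n$, so that the unconstrained network has $n(n+1)$ parameters. A complete two-layer architecture with at most $n^C$ free parameters must have at least $2^{n/2^C}$ neurons.

### 5.2 Architectures of Any Depth

The preceding example becomes easy with a second hidden layer, since the first can compute $|x_1|,\dots,|x_n|$. We now construct a representation that is hard at every depth.

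**Theorem 5.2.** *Let $m\ge16$ and $n\ge64h$. There exist a finite group acting on $\mathbb R^n$ and a finite family of pairs $(s_c,P_c)$, where $s_c\in\mathrm{GEN}_m$ and $P_c$ is an invariant distribution, with the following property. For every architecture $\mathcal A$ of size $w$ and any depth,*

$$
\inf_{F\in\mathcal H(\mathcal A)}\mathbb E_{x\sim P_c}\big[(F(x)-s_c(x))^2\big]\ge\operatorname{Var}_{P_c}(s_c)>0
$$

*holds for all but a fraction $9w(64h/n)^h$ of the indices $c$. This remains true with invariant biases, equivariant skip connections, and any coordinatewise activation.*

**The representation.** Let $b$ be the largest integer with $2h\cdot2^b\le n$, so that $2^b>n/(4h)$. Let $A=[A_1\ \cdots\ A_{2h}]$ be a binary matrix whose blocks have size $hb\times b$. It will be chosen in Lemma 5.4. Put

$$
\Lambda=\big(\mathbb F_2^{2h}/\langle\mathbf1\rangle\big)\oplus\mathbb F_2^{hb},
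\qquad G=\operatorname{Hom}(\Lambda,\{\pm1\}).
$$

Index $2h\cdot2^b$ input coordinates by pairs $(i,a)\in[2h]\times\mathbb F_2^b$. An element $g\in G$ multiplies $x_{i,a}$ by $g(\chi_{i,a})$, where $\chi_{i,a}=(\bar e_i,A_ia)$ and the bar denotes reduction modulo $\mathbf1$. It fixes any remaining coordinates.

**The targets.** Let $c=(c_1,\dots,c_{2h})\in\ker A$. For $T\subseteq[2h]$, let $c|_T$ be $c$ with its blocks outside $T$ set to zero, and write

$$
\chi_T^c=\sum_{i\in T}\chi_{i,c_i}=\big(\bar{\mathbf1}_T,\ A(c|_T)\big).
$$

This vanishes exactly when $T$ is empty or all of $[2h]$. Hence $G$ acts on $x_c=(x_{i,c_i})_{i\le2h}$ as the group $E$ of sign vectors with product one. Define

$$
s_c(x)=\frac14\sum_{\epsilon\in E}|\langle\epsilon,x_c\rangle|
=\sum_{\epsilon\in E,\ \epsilon_1\epsilon_2\epsilon_3=1}\sigma(\langle\epsilon,x_c\rangle).
$$

The vectors in the last sum include one of each opposite pair in $E$, and they sum to zero because $2h\ge6$. This proves the equality. There are $4^{h-1}\le m$ of them, so $s_c\in\mathrm{GEN}_m$.

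Let $Q_c$ be the set of inputs with $x_c\in\{\pm1\}^{2h}$ and all other coordinates zero, and let $P_c$ be uniform on $Q_c$. This set consists of two $G$-orbits, distinguished by parity. The values of $s_c$ on them differ by

$$
\frac14\sum_{r=0}^{2h}(-1)^r\binom{2h}r|2h-2r|=(-1)^{h-1}\binom{2h-2}{h-1}\ne0.
$$

Here we used that the centered second difference of $|2h-2r|$ is $4$ at $r=h$ and zero elsewhere.

**What a neuron orbit can detect.** For a neuron orbit $O$ with stabilizer $K_O$, let

$$
\Lambda_O=\{\chi\in\Lambda:g(\chi)=1\text{ for all }g\in K_O\}.
$$

This subspace lists the characters occurring in $\mathbb R^O$, and $|\Lambda_O|=|O|$.

Call a pair $T_1,T_2\subseteq[2h]$ *balanced* if each of the four cells of its Venn diagram has at most $h$ elements. We say that $O$ *detects* $c$ if $\chi_{T_1}^c,\chi_{T_2}^c\in\Lambda_O$ for some balanced pair.

**Lemma 5.3.** *If no neuron orbit of $\mathcal A$ detects $c$, then every $F\in\mathcal H(\mathcal A)$ is constant on $Q_c$. This includes the extensions listed in Theorem 5.2.*

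*Proof.* Let $\Lambda_c=\{\chi_T^c:T\subseteq[2h]\}$. Each $\chi\in\Lambda_c$ arises from two complementary sets. Choose one of size at most $h$ and call it $T(\chi)$. Set $\tau(\chi)=-1$ if $1\in T(\chi)$, and $\tau(\chi)=1$ otherwise.

We claim that $\tau$ is a homomorphism on each $\Lambda_O\cap\Lambda_c$. For $\chi,\chi'$ in this subspace, $T(\chi+\chi')$ is either $T(\chi)\triangle T(\chi')$ or its complement. In the second case, every cell of the pair $T(\chi),T(\chi')$ lies in one of $T(\chi)$, $T(\chi')$ and $T(\chi+\chi')$. The pair would then be balanced, and $O$ would detect $c$. So the first case holds, which proves the claim. Consequently, some $g_O\in G$ agrees with $\tau$ on $\Lambda_O\cap\Lambda_c$.

Decompose any representation $V$ of $G$ into its character spaces $V_\chi$, and let $V^c=\bigoplus_{\chi\in\Lambda_c}V_\chi$. This is the fixed space of the annihilator of $\Lambda_c$. All equivariant maps, linear or not, therefore respect these subspaces.

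Let $\tau$ act on $V^c$ by multiplying $V_\chi$ by $\tau(\chi)$. This action commutes with equivariant linear maps and fixes invariant vectors. On $(\mathbb R^O)^c$ it coincides with the permutation $g_O$, so it also commutes with the activation. Hence $F(\tau x)=F(x)$ for $x\in Q_c$.

On $Q_c$, the map $\tau$ changes the sign of $x_{1,c_1}$ alone. It exchanges the two $G$-orbits, so $F$ is constant there. ∎

The next lemma says that a large orbit is not much more efficient than many small ones. It is proved in Appendix A.

**Lemma 5.4.** *The matrix $A$ can be chosen so that every transitive $G$-set $O$ detects at most $9\cdot16^h|O|$ elements of $\ker A$.*

*Proof of Theorem 5.2.* An architecture of size $w$ detects at most $9\cdot16^hw$ elements of $\ker A$, while $|\ker A|\ge2^{hb}>(n/4h)^h$. For every undetected $c$, Lemma 5.3 gives the stated loss. ∎

An $m$-complete architecture has zero loss on every $s_c$. Its size is therefore at least $\frac19(n/64h)^h$. For $n<64h$, this bound on $U_\infty(n,m)$ is trivial.

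## 6 Compensation for Fixing the Architecture

### 6.1 Compensation via Width

**Theorem 6.1.** *For every $(G,\rho)$ and every $m\ge1$, there is an $m$-complete two-layer architecture of size at most $16m^3n^{1+\log_2m}$.*

*Proof.* For each vector stabilizer $H\le\Gamma$ of index at most $2m$, include $\lfloor2m/[\Gamma:H]\rfloor$ copies of $\Gamma/H$, with $G$ acting through $\rho$. Each $H$ contributes at most $2m$ neurons, so Theorem 4.3 with $M=2m$ gives the size bound.

Decompose $F$ as in Lemma 4.1. There are enough copies to give each $\alpha_j$, $j\ge1$, its own copy of $\Gamma/\Gamma_{\alpha_j}$. Assign channel vector $\gamma\alpha_j$ and output weight $c_j$ to the neuron $\gamma\Gamma_{\alpha_j}$.

Since $-I\in\Gamma$, the group $\Gamma$ is the stabilizer of the zero vector only. Its $2m$ fixed neurons are still unused, and two of them compute $\langle\alpha_0,x\rangle=\sigma(\langle\alpha_0,x\rangle)-\sigma(-\langle\alpha_0,x\rangle)$. All remaining weights are zero. ∎

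For the exact exponents, we use the following averaging lemma, proved in Appendix B.

**Lemma 6.2.** *Let $\mathcal K$ be a family of subgroups of $G$. Let $\mathcal A$ have $L$ hidden layers, each consisting of $q$ copies of $\bigsqcup_{K\in\mathcal K}G/K$. Suppose that an invariant function $F$ is computed by an unconstrained network with $L$ hidden layers of width at most $q$. If every pre-activation, as a function of $x$, is invariant under some member of $\mathcal K$, then $F\in\mathcal H(\mathcal A)$.*

Decompose $\mathbb R^n=\bigoplus_iV_i$ into $\Gamma$-isotypic components, and let $N_i$ be the kernel of $\Gamma$ on $V_i$. Write $N_J=\bigcap_{i\in J}N_i$, with $N_\emptyset=\Gamma$. These subgroups are normal. Call an index $i$ *small* if $[\Gamma:N_i]\le(2m)!$.

**Definition 6.3.** A function on $\mathbb R^n$ is *$r$-local* if it is invariant under $\rho^{-1}(N_J)$ for some set $J$ of at most $r$ small indices.

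There are at most $(n+1)^r$ such subgroups, each of index at most $((2m)!)^r$. By Lemma 6.2, one architecture of size at most

$$
Lq\,\big((2m)!\,(n+1)\big)^r \tag{1}
$$

contains all invariant functions computed with $L$ hidden layers, width $q$, and $r$-local pre-activations.

Now let $\alpha\ne0$ satisfy $|\Gamma\alpha|\le2m$, and let $\alpha^i\in V_i$, $i\in\mathcal I$, be its nonzero components. They all lie in the span of $\Gamma\alpha$, so $|\mathcal I|\le2m$. The orbit $\Gamma\alpha^i$ has at most $2m$ points and spans a nonzero subrepresentation of $V_i$. The kernel of $\Gamma$ on this orbit is therefore $N_i$, so every $i\in\mathcal I$ is small.

**Theorem 6.4.** *For fixed $m$, we have $U_2(n,m)=O_m(n^k)$.*

*Proof.* We have $\Gamma_\alpha=\bigcap_{i\in\mathcal I}\Gamma_{\alpha^i}$. Form this intersection one term at a time, and let $J$ collect the terms that make it smaller. Each of them at least doubles the index, so $|J|\le\lfloor\log_22m\rfloor=k$.

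The normal subgroup $N_J$ fixes $\alpha$, and hence fixes every vector of $\Gamma\alpha$. All pre-activations in Lemma 4.1 are thus $k$-local, including the two invariant ones for the linear term. Apply (1) with $L=1$ and $q=2m+2$. ∎

### 6.2 Compensation via Depth

**Theorem 6.5.** *For fixed $m$, we have $U_\infty(n,m)=O_m(n^h)$. The depth needed depends only on $m$.*

We use two lemmas, proved in Appendices C and D. Call a map *piecewise linear* (PL) if it is linear on each of finitely many closed polyhedral cones covering its domain.

**Lemma 6.6.**

1. *A finite group acting linearly on $\mathbb R^a$ admits a separating map, that is, a PL map whose fibers are exactly the orbits.*
2. *If $f$ and $\Phi$ are PL and $f$ is constant on the fibers of $\Phi$, then $f=\Psi\circ\Phi$ for some ReLU network $\Psi$ without biases. In particular, every PL map is such a network.*

For the second lemma, let a finite group $K$ act transitively on each of finitely many sets $Y_i$ of size at most three, called *blocks*. Partition the three-point blocks into *classes* according to the sign character of the action. Call a class *thin* if $K$ induces a group of order $3$ or $6$ on its union. A *bundle* is either a thin class or a single block outside the thin classes.

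**Lemma 6.7.** *All blocks in a bundle have the same kernel in $K$. Let $p$ be the number of thin classes, and let $\Omega$ be any $K$-orbit in $\prod_iY_i$. Suppose that $y,y'\in\bigoplus_i\mathbb R^{Y_i}$ lie in different $K$-orbits. Take an inclusion-minimal set of bundles on which their restrictions still lie in different orbits, and let $t$ be its size. Then*

$$
2^{t-1}(3/2)^p\le|\Omega|.
$$

*If all blocks have two points and one element of $K$ acts nontrivially on all of them, then $t=1$ or $t$ is even.*

*Proof of Theorem 6.5.* Fix $\alpha\ne0$ with $|\Gamma\alpha|\le2m$. We compute $F_\alpha$ using $O_m(1)$ neurons with $h$-local pre-activations.

**Step 1: reduce to blocks of size at most three.** Start with $J=\emptyset$. While some $i\in\mathcal I$ has $|N_J\alpha^i|\ge4$, add it to $J$. The projection $N_J\alpha\to N_J\alpha^i$ has fibers of equal size, and $N_{J\cup\{i\}}\alpha$ lies in one fiber. Each step therefore divides the orbit size by at least four.

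At the end, put $K=N_J$, $l=|J|$ and $d=h-l$. Then

$$
1\le|K\alpha|\le2m/4^l<2^{2d+1}, \tag{2}
$$

so $d\ge0$. The blocks $Y_i=K\alpha^i$ have at most three points. We identify $K\alpha$ with an orbit in $\prod_iY_i$.

For $\omega\in Y_i$, set $y_\omega(x)=\langle\omega,x\rangle$. Each $y_\omega$ is $1$-local, and the map $x\mapsto y(x)\in\bigoplus_i\mathbb R^{Y_i}$ is $K$-equivariant. Define the $K$-invariant PL function

$$
f(y)=\sum_{(\omega_i)\in K\alpha}\sigma\Big(\sum_iy_{\omega_i}\Big).
$$

Since $K$ is normal, $F_\alpha$ is a sum of at most $2m$ functions $f(y(\gamma^{-1}x))$ with $\gamma\in\Gamma$. Precomposition with $\gamma^{-1}$ preserves invariance under each $N_T$. It therefore suffices to compute $f(y(x))$ with every pre-activation invariant under some $N_T$, where $T\subseteq\mathcal I$ and $|T|\le h$.

**Step 2: split the witnesses into halves.** Call a pair $B_1,B_2\subseteq\mathcal I$ *admissible* if there are sets $T_1,T_2\subseteq\mathcal I$ of size at most $h$ such that $J\subseteq T_1$ and, for $u=1,2$, the group $N_{T_u}$ fixes every point of the blocks indexed by $B_u$.

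We claim that if $y,y'$ lie in different $K$-orbits, then so do their restrictions to $B_1\cup B_2$ for some admissible pair.

If $d=0$, then $K$ acts trivially by (2), and the pair $(\mathcal I,\emptyset)$ works. Assume $d\ge1$, and take a minimal set of $t$ bundles as in Lemma 6.7. By (2), we have $t\le2d+1$, and equality forces $p\le1$. There are three cases.

- Suppose $t\le2d$. Divide the bundles into two sets of at most $d$ each. Let $T_u$ consist of $J$ and one index from each bundle in the $u$-th set. The pair is admissible because blocks in a bundle share their kernel.
- Suppose $t=2d+1$ and $l\ge1$. Put $d$ bundles into $B_1$, including the thin class if it occurs, and define $T_1$ as before. The others are $d+1\le h$ single blocks. Let $B_2=T_2$ be their indices.
- Suppose $t=2d+1$ and $l=0$. Then $K=\Gamma$ contains $-I$, which acts on every block as an involution without fixed points. All blocks therefore have two points. As $t\ge3$ is odd, this contradicts Lemma 6.7.

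This proves the claim.

**Step 3: process the halves in turn.** Fix an admissible pair. Let $K_1$ be the kernel of $K$ on the blocks in $B_1$, so that $N_{T_1}\le K_1$. Choose a separating map $\Phi$ for $K$ on the coordinates $y_{B_1\cup B_2}$, and a separating map $\Phi'$ for $K_1$ on the coordinates $y_{B_2}$.

The pair $(y_{B_1},\Phi'(y_{B_2}))$ determines $y_{B_1\cup B_2}$ up to $K_1$, and so determines $\Phi$. Lemma 6.6 gives a network $\Psi$ with

$$
\Phi(y_{B_1\cup B_2})=\Psi\big(y_{B_1},\Phi'(y_{B_2})\big).
$$

The pre-activations used to compute $\Phi'$ depend only on $y_{B_2}$, so they are $N_{T_2}$-invariant. Those inside $\Psi$ are functions of $K_1$-invariant quantities, so they are $N_{T_1}$-invariant.

By Step 2, the maps $\Phi$ of all admissible pairs together separate the $K$-orbits. Lemma 6.6 then computes $f$ from their outputs. The pre-activations in this last stage are invariant under $K=N_J$, and $|J|\le h$.

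**Step 4: bound the size.** As a network in the variables $y$, the construction depends only on finite data: at most $2m$ sets of size at most three, a permutation group on them, an orbit in their product, and a list of admissible pairs. For fixed $m$ there are finitely many possibilities, up to relabeling. So $O_m(1)$ neurons suffice for $F_\alpha$, and by Lemma 4.1 for any $F\in\mathrm{GEN}_m$.

To arrange the neurons in layers, put $\sigma(z)$ and $\sigma(-z)$ in the first layer for each input linear form $z$ that is used. Add the other neurons one per layer, copying earlier outputs forward by $\sigma\circ\sigma=\sigma$. Further copying brings all targets to a common depth. Every pre-activation is still $h$-local, so (1) applies with $r=h$ and $L,q=O_m(1)$. ∎

Theorems 5.1, 5.2, 6.1, 6.4 and 6.5 together prove Theorem 1.1.

## 7 Conclusions

Layer-wise equivariance costs a factor of at most two when the hidden action is adapted to the target. When the action is fixed in advance, the worst-case cost is quasi-polynomial and has a bound independent of the order of the group. For every fixed $m\ge16$, the exponent of the input dimension is exactly $\lfloor\log_2m\rfloor+1$ with one hidden layer and $\lfloor\log_4m\rfloor+1$ with arbitrary depth.

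Particular groups can be much cheaper, as circular shifts show. We have not estimated the dependence on $m$ in Theorem 6.5. When $m=n$, our bounds place $U_\infty$ between $n^{(1/2-o(1))\log_2n}$ and $n^{(1+o(1))\log_2n}$, and the constant in that regime remains open.

## A Proof of Lemma 5.4

Write $\mathbb F_4=\mathbb F_2(\zeta)$. Fix a balanced pair $T_1,T_2$. Let $\lambda\in\mathbb F_4^{2hb}$ take the value $\mathbf1_{T_1}(i)+\zeta\mathbf1_{T_2}(i)$ throughout the $i$-th block. Its four possible values correspond to the four cells. With $\lambda z$ denoting the coordinatewise product, put

$$
Z=Z(T_1,T_2)=\{z\in\mathbb F_4^{2hb}:Az=A(\lambda z)=0\}.
$$

**The size of $Z$ controls detection.** Given $O$, let $L_0=\{v:(0,v)\in\Lambda_O\}$, so that $|L_0|\le|O|$. The elements $c\in\ker A$ that $O$ detects through this pair form either the empty set or a coset of

$$
D=\{c\in\ker A:\ A(c|_{T_1})\in L_0,\ A(c|_{T_2})\in L_0\}.
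$$

The $\mathbb F_4$-linear map $z\mapsto A(\lambda z)$ sends $D+\zeta D$ into $L_0+\zeta L_0$, and its kernel on $D+\zeta D$ lies in $Z$. Hence $|D|^2\le|Z||L_0|^2$, which gives

$$
|D|\le|Z|^{1/2}|O|. \tag{3}
$$

Note that $Z$ does not depend on $O$.

**For random $A$, the set $Z$ is small.** Choose the entries of $A$ independently and uniformly. For $z\in\mathbb F_4^{2hb}$, let $R_z\subseteq\mathbb F_4^2$ be the $\mathbb F_2$-span of the points $(z_\nu,\lambda_\nu z_\nu)$. A random binary combination of these points is uniform in $R_z$. Since $A$ has $hb$ rows,

$$
\Pr[z\in Z]=|R_z|^{-hb}.
$$

For $\mu\in\mathbb F_4$, let $\ell_\mu=\{(u,\mu u):u\in\mathbb F_4\}$. For a given binary subspace $R$, at most $\prod_\nu|R\cap\ell_{\lambda_\nu}|$ vectors $z$ have $R_z=R$.

By balance, no value of $\lambda$ occupies more than half of the coordinates. List the coordinates with equal values together, and pair position $\nu$ with position $\nu+hb$. Each of the $hb$ pairs has two distinct values $\mu,\mu'$. As $\ell_\mu\cap\ell_{\mu'}=0$, we have $|R\cap\ell_\mu||R\cap\ell_{\mu'}|\le|R|$. So at most $|R|^{hb}$ vectors $z$ have $R_z=R$.

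Each $R$ thus contributes at most one to $\mathbb E|Z|$. The space $\mathbb F_4^2\cong\mathbb F_2^4$ has $1+15+35+15+1=67$ binary subspaces, so $\mathbb E|Z|^{1/2}\le\sqrt{67}<9$.

There are at most $16^h$ balanced pairs. Some $A$ therefore satisfies $\sum_{T_1,T_2}|Z(T_1,T_2)|^{1/2}\le9\cdot16^h$. Summing (3) over the balanced pairs proves the lemma for all $O$ simultaneously. ∎

## B Proof of Lemma 6.2

Let the neuron $\nu$ have pre-activation $p_\nu$, invariant under $K_\nu\in\mathcal K$. Give $\nu$ its own copy of $G/K_\nu$ in the corresponding layer. We choose weights so that the neuron $(\nu,gK_\nu)$ has pre-activation $p_\nu(\rho_g^{-1}x)$.

In the first layer, $p_\nu(x)=\langle\alpha_\nu,x\rangle$, and we use the channel vector $\rho_g\alpha_\nu$. This is well defined and equivariant.

In a later layer, write $p_\nu=\sum_\mu w_{\nu\mu}\sigma(p_\mu)$. Invariance gives

$$
p_\nu(\rho_g^{-1}x)=\frac1{|K_\nu|}\sum_{\gamma\in gK_\nu}\sum_\mu w_{\nu\mu}\,\sigma\big(p_\mu(\rho_\gamma^{-1}x)\big).
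$$

Accordingly, give the edge from $(\mu,g'K_\mu)$ to $(\nu,gK_\nu)$ the weight

$$
w_{\nu\mu}\,\frac{|gK_\nu\cap g'K_\mu|}{|K_\nu|}.
$$

These weights are unchanged by simultaneous left translation, so the layer is equivariant. Treat the output in the same way, with subgroup $G$, and set all other weights to zero. ∎

## C Proof of Lemma 6.6

**Part 1.** Let the group be $K$. Choose more than $(a-1)|K|$ vectors $v_r\in\mathbb R^a$, any $a$ of which form a basis. Let $\Phi(y)$ consist of the sorted lists $(\langle v_r,gy\rangle)_{g\in K}$, one for each $r$. This map is PL and invariant.

If $\Phi(y)=\Phi(y')$, then for each $r$ there is $g_r$ with $\langle v_r,y'-g_ry\rangle=0$. Some element $g$ occurs as $g_r$ at least $a$ times, and then $y'=gy$.

**Part 2.** We may treat the coordinates of $f$ separately. The set of points $(\Phi(y),f(y))$ is a finite union of polyhedral cones $C_j$. Each difference $C_j-C_{j'}$ is a closed cone, and by hypothesis it contains no point $(0,t)$ with $t\ne0$. Compactness of the unit sphere gives a constant $\kappa$ with

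$$
|f(y)-f(y')|\le\kappa\|\Phi(y)-\Phi(y')\|_1\qquad\text{for all }y,y'.
$$

Define

$$
\Psi_j(z)=\inf_{(u,t)\in C_j}\big(t+\kappa\|z-u\|_1\big),\qquad\Psi=\min_j\Psi_j.
$$

The inequality gives $\Psi\circ\Phi=f$. Taking $y'=0$ in it also shows that $\Psi_j(z)\ge-\kappa\|z\|_1$, so $\Psi_j$ is finite.

The epigraph of $\Psi_j$ is the sum of $C_j$ and the epigraph of $\kappa\|\cdot\|_1$, which is a polyhedral cone. Hence $\Psi_j$ is a maximum of finitely many linear forms. Finally, $\max(u,v)=u+\sigma(v-u)$ and $\min(u,v)=u-\sigma(u-v)$, so $\Psi$ is a ReLU network without biases. ∎

## D Proof of Lemma 6.7

**The induced groups.** On the two-point blocks, $K$ induces a group of order $2^u$, which acts freely on their product. The projection of $\Omega$ to that product has size $2^u$, so $2^u$ divides $|\Omega|$.

In the group induced on the three-point blocks, let $P$ be the subgroup that is even on every block. It is an elementary abelian normal Sylow $3$-subgroup, of order $3^v$, say. It acts freely on the product of these blocks, so $3^v$ also divides $|\Omega|$. Therefore

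$$
2^u3^v\le|\Omega|. \tag{4}
$$

Consider the class with sign character $\theta$. Let $P_\theta$ be the image of $P$ on this class, of order $3^{v_\theta}$. It is the Sylow $3$-subgroup of the group induced on the class, and that group has order $3^{v_\theta}$ or $2\cdot3^{v_\theta}$. Transitivity gives $v_\theta\ge1$, and the class is thin exactly when $v_\theta=1$.

In a thin class, either $\theta$ is trivial and the induced group has order $3$, or $\theta$ is nontrivial and the induced group has order $6$ and maps onto $S_3$ on each block. In both cases it acts faithfully on each block. This proves the statement about kernels.

Conjugation by $g\in K$ acts on $P_\theta$ as the scalar $\theta(g)$. The $P_\theta$ are thus quotients of the $\mathbb F_3[K]$-module $P$, and no two have a composition factor in common. By the Jordan–Hölder theorem,

$$
\sum_\theta v_\theta\le v. \tag{5}
$$

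**The minimal set of bundles.** If $t=1$, the inequality follows from (4) and (5). Assume $t\ge2$. For the $j$-th chosen bundle, let $C_j$ be the set of elements of $K$ carrying the restriction of $y$ to that of $y'$. The sets $C_1,\dots,C_t$ have empty intersection, but every proper subfamily intersects. Each $C_j$ is a left coset of the stabilizer $H_j$ of the restriction of $y$.

None of $H_1,\dots,H_{t-1}$ contains the intersection of the others, where an empty intersection means $K$. Otherwise, since $C_1,\dots,C_{t-1}$ share a point, the same containment would hold for the cosets, and one bundle could be dropped.

Any subfamily of $H_1,\dots,H_{t-1}$ therefore gives a strictly decreasing chain of intersections starting from $K$. If its members all contain a subgroup $N$, their number is at most the number of prime factors of $[K:N]$, counted with multiplicity. Among the first $t-1$ bundles there are consequently:

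- no one-point blocks;
- at most $u$ two-point blocks;
- at most $v_\theta+1$ blocks from each class with $v_\theta\ge2$;
- at most $p$ thin classes, as there are only $p$ in total.

Since $2^{a+1}\le3^a$ for $a\ge2$, inequalities (4) and (5) give

$$
2^{t-1}(3/2)^p\le2^u\,3^p\prod_{v_\theta\ge2}2^{v_\theta+1}\le2^u3^v\le|\Omega|.
$$

**Parity.** Suppose that all blocks have two points and $t\ge2$. Each $C_j$ is nonempty and proper, so it has the form $\{g:\chi_j(g)=\epsilon_j\}$, where $\chi_j$ is the sign character of the block. These conditions form an inconsistent linear system over $\mathbb F_2$. Some subfamily thus satisfies $\prod\chi_j=1$ and $\prod\epsilon_j=-1$, and by minimality it is the whole family. Evaluating $\prod\chi_j$ at an element that acts nontrivially on every block gives $(-1)^t=1$. ∎
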